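# Scheduling the Decay Factor of FedMM: Tight Rates for Federated Saddle Point Optimization with Fixed Local Work

Claude

*Autonomous unpublished manuscript*

## Abstract

FedMM, a primal-dual optimizer for federated adversarial domain adaptation, multiplies each uploaded dual variable by a factor $\eta_3^t$. Its analysis takes $\eta_3=1$, while its experiments take $\eta_3<1$. We ask which sequences of weights make FedMM converge, and how fast. We allow arbitrary smooth clients whose average is convex-concave. For every number $M\ge2$ of local steps, no choice of $\eta_3$ drives the worst-case error to zero. The best nonincreasing weights give squared gradient norm $\Theta(T^{-2/3})$ after $T$ rounds. The best weights overall give $\Theta(\log T/T)$, attained by isolated unit pulses. For finite $M$, both rates remain tight when every client is convex-concave, and every positive constant weight diverges on some bilinear problem with one source client and two target clients. The upper bounds need no accuracy condition on the local solves.

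## 1 Introduction

In federated adversarial domain adaptation, source and target data sit on different clients, who train a shared feature extractor against a shared domain classifier. Communication is expensive, so each client takes several gradient descent ascent (GDA) steps per round. Since the clients see different domains, these steps pull their models apart. FedMM (Shen et al., 2021) counters this drift with one dual variable per client.

FedMM also has an unusual ingredient. In round $t$, a client uploads its model plus its scaled dual variable *multiplied by $\eta_3^t$*. Shen et al. report that this helps when local steps are few, and their experiments use $\eta_3<1$. Their analysis takes $\eta_3=1$, which they describe as losing no generality, and leaves an error term determined by the local residuals.

**The question.** Replace $\eta_3^t$ by an arbitrary schedule $\theta_t\in[0,1]$, and fix the number of local steps. Which schedules make FedMM converge, and which is best? For at least two local steps and a convex-concave global objective, the answer is as follows.

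| Schedule | Worst-case squared gradient norm at round $T$ |
|---|---|
| $\eta_3^t$, even with $\eta_3$ tuned to $T$ | bounded away from zero |
| $(t+1)^{-\alpha}$, $0\le\alpha<1/3$ | tends to infinity |
| $(t+1)^{-\alpha}$, $1/3<\alpha\le1$ | tends to zero |
| best nonincreasing schedule | $\Theta(T^{-2/3})$ |
| best schedule | $\Theta(\log T/T)$ |

**Contributions:**

- We show that $\theta_t$ is the step size of a hidden proximal point iteration on the global objective. This gives a last-iterate bound for every schedule, with no error floor. Clients may be nonconvex-nonconcave and may take different numbers of local steps.
- We prove lower bounds for every schedule, which determine both optimal rates, including the logarithm.
- With exact local solves, FedMM is a relaxed form of progressive decoupling. Our results give its convergence when only the average operator is monotone. The elicitation condition of Rockafellar (2019) and its extension by Evens et al. (2025) do not cover this case.

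## 2 Federated Adversarial Domain Adaptation Formulation

Let $\omega$ parameterize the feature extractor and label predictor, and let $\psi$ parameterize the domain classifier. The $N$ clients solve
$$\min_\omega\max_\psi f(\omega,\psi),\qquad f=\frac1N\sum_{i=1}^N f_i .$$
Write $z=(\omega,\psi)$, $F_i=(\nabla_\omega f_i,-\nabla_\psi f_i)$ and $F=\frac1N\sum_iF_i$. Then $\|F\|=\|\nabla f\|$, and $F$ is monotone when $f$ is convex-concave. A bar denotes an average over clients. Gradients are exact, and all clients take part in every round.

## 3 FedMM with a General Schedule

We use one penalty $\mu$ and one local step size $\eta$ for both players, as in the MNISTM experiments of Shen et al. Unequal values with $\eta_1\mu_1=\eta_2\mu_2$ reduce to this case by rescaling $\omega$ and $\psi$. The two dual variables of client $i$ are stacked into $\lambda_i$.

**Algorithm 1 (FedMM with schedule $\theta$).** Start from $z_0$ and $\lambda_i^0=0$. In round $t=0,1,\dots$:

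1. Client $i$ sets $x_i^0=z_t$ and, for $0\le m<M_i$, computes
$$x_i^{m+1}=x_i^m-\eta\big[F_i(x_i^m)+\mu(x_i^m-z_t)+\lambda_i^t\big].$$
2. It sets $\lambda_i^{t+1}=\lambda_i^t+\mu(x_i^{M_i}-z_t)$.
3. The server sets $z_{t+1}=\frac1N\sum_i\big(x_i^{M_i}+\theta_t\lambda_i^{t+1}/\mu\big)$.

The original method has $\theta_t=\eta_3^t$. We allow $M_i=\infty$, meaning an exact local solve.

Define
$$g_i^t=-\lambda_i^t/\mu,\qquad u_t=z_t+\bar g^t,\qquad v_t=\bar g^{t+1}.$$
By step 2, the average of the $x_i^{M_i}$ is $u_t-v_t$. Step 3 then gives
$$u_{t+1}=u_t-\theta_tv_t. \tag{1}$$
Let $J(u)$ solve $z+F(z)/\mu=u$, and put $Y(u)=u-J(u)$. Lemma 1 below shows that $v_t$ tracks $Y(u_t)$. Thus (1) is an inexact proximal point method for $f$ with relaxation $\theta_t$.

This already shows that taking $\eta_3=1$ loses generality. Consider one client, exact solves, and $f=\frac L2(\omega^2-\psi^2)$. Then $v_t=\frac{L}{L+\mu}u_t$, so $u_T=z_0\prod_{t<T}(1-\frac{\theta_tL}{L+\mu})$. If $z_0\ne0$ and $\eta_3<1$, the iterates converge to a nonstationary point.

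## 4 Convergence Analysis

**Assumption 1 (Smooth clients).** Each $F_i$ is $L$-Lipschitz, $\mu\ge3L$, and $0<\eta\mu\le1$.

**Assumption 2 (Stationary point).** There is a $z^\star$ with $F(z^\star)=0$, $\|z_0-z^\star\|\le D$ and $\frac1N\sum_i\|F_i(z^\star)\|^2\le L^2D^2$.

**Assumption 3 (Convex-concave average).** The function $f$ is convex-concave.

Under Assumption 1, the contraction principle shows that $J$ and the exact local solves are well defined. For $M_i\ge1$, put
$$a_i=1-(1-\eta\mu)^{M_i},\qquad a=\min_ia_i,\qquad r=1-\tfrac{3a}8 .$$
Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $a$. They can be taken absolute when $\eta\mu M_i\ge1$ for all $i$. All proofs are in the Appendix.

Set
$$y_t=\|Y(u_t)\|,\qquad E_t^2=\frac1N\sum_i\frac1{a_i}\big\|g_i^t-F_i(J(u_t))/\mu\big\|^2 .$$

**Lemma 1 (Tracking the global proximal point).** *Under Assumption 1 alone, with $\kappa=3L/(2\mu\sqrt a)$,*
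$$\|z_t-J(u_t)\|\le E_t,\qquad \|v_t-Y(u_t)\|\le E_t,\qquad E_{t+1}\le rE_t+\kappa\theta_t(y_t+E_t).$$

Each move of $u_t$ creates a tracking error that fades geometrically. This error affects $u$ only if another move follows soon. Both of our general bounds therefore depend on the total weight and on pairs of nearby weights:
$$S_T=\sum_{t<T}\theta_t,\qquad \Omega_T=\sum_{t<t'<T}r^{t'-t}\theta_t\theta_{t'}(\theta_t+\theta_{t'}),\qquad Q_T=\sum_{t<t'<T}\varrho^{\,t'-t-1}\theta_t\theta_{t'},$$
where $\varrho=a^{7/2}L/(448\mu)$.

**Theorem 1 (Upper bound for every schedule).** *Under Assumptions 1–3, for all $M_i\ge1$ and every schedule with $S_T>0$,*
$$\|\nabla f(z_T)\|^2\le \frac{C\mu^2D^2}{S_T}\exp(C\Omega_T). \tag{2}$$
*If $S_T\to\infty$ and $\Omega_T$ stays bounded, then $z_t$ converges to a saddle point. This holds in particular if $\sum\theta_t=\infty$ and $\sum\theta_t^3<\infty$.*

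*If Assumption 3 is replaced by the weak Minty condition $\langle F(z),z-z^\star\rangle\ge-\|F(z)\|^2/(4\mu)$ for all $z$, then the right side of (2) bounds $\min_{t<T}\|\nabla f(z_t)\|^2$.*

From now on all clients take $M$ steps. Let $\mathrm{Err}_T(\theta)$ be the supremum of $\|\nabla f(z_T)\|^2$ over all problems and starting points satisfying Assumptions 1–3.

**Theorem 2 (Lower bound for every schedule).** *Let $2\le M\le\infty$. If $S_T\le\mu^2/L^2$, then $\mathrm{Err}_T(\theta)\ge cL^2D^2$. Otherwise,*
$$\mathrm{Err}_T(\theta)\ge\frac{c\mu^2D^2}{S_T}\exp\Big(c\,\frac{L^2}{\mu^2}\frac{Q_T}{\sqrt{S_T}}\Big). \tag{3}$$

Optimizing these two bounds gives the main result.

**Theorem 3 (Optimal schedules).** *Let $2\le M\le\infty$ and $T\ge2$.*

*(a) For every $\eta_3\in(0,1]$, the schedule $\theta_t=\eta_3^t$ has $\mathrm{Err}_T(\theta)\ge cL^4D^2/\mu^2$.*

*(b) Over nonincreasing schedules,*
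$$cL^2D^2T^{-2/3}\le\inf_\theta\mathrm{Err}_T(\theta)\le C\mu^2D^2T^{-2/3}.$$
*The upper bound is attained by $\theta_t=T^{-1/3}$.*

*(c) Over all schedules,*
$$cL^2D^2\,\frac{\log T}T\le\inf_\theta\mathrm{Err}_T(\theta)\le C\mu^2D^2\,\frac{\log T}T .$$
*One schedule attains the upper bound for all $T$. It equals $1$ at the rounds $t_0=0$, $t_{k+1}=t_k+\lceil\frac6a\log(k+2)\rceil$, and equals $0$ elsewhere.*

The bounds match at $\mu=3L$, and they show that a larger penalty cannot improve the order. When $M$ is finite, the lower bounds do not need nonconvex clients.

**Theorem 4 (Convex-concave clients).** *Let $2\le M<\infty$, and fix $L,\mu,\eta$ as in Assumption 1.*

*(a) For every constant schedule $\theta\in(0,1]$, there is a problem with three bilinear clients and scalar $\omega,\psi$ on which $\|\nabla f(z_T)\|$ grows exponentially. There is also such a problem with strongly-convex-strongly-concave clients.*

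*(b) The lower bound in Theorem 3(b) holds for bilinear clients, and the one in Theorem 3(c) holds for convex-concave clients. Here $c$ may depend on $L/\mu$, $\eta\mu$ and $M$.*

**Remark.** Take $\eta=1/\mu$, $\theta_t=1$ and convex-concave clients. For $M=1$, FedMM is the optimistic method $z_{t+1}=z_t-(2F(z_t)-F(z_{t-1}))/\mu$, which converges for $\mu>2L$ (Malitsky and Tam, 2020). For $M=\infty$ it is the method of partial inverses, which also converges (Spingarn, 1983). By Theorem 4, *every intermediate $M$ can diverge*. This does not contradict the theorem of Shen et al., whose penalties depend on the strong concavity modulus and whose bound contains the local residual.

## 5 Related Work

FedMM builds on FedPD (Zhang et al., 2020) and is close to FedDyn (Acar et al., 2021). Analyses of these ADMM-type methods usually prescribe a tolerance for the local solves (Zhou and Li, 2022; Dai and Yan, 2026). Ren et al. (2025) obtain exact convergence with a fixed number of local steps for a warm-started variant. All of these works concern minimization.

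For $M=\infty$, Algorithm 1 in the variables $(u_t,\,g_i^t-\bar g^t)$ is the method *progressive decoupling+* of Evens et al. (2025), with relaxation parameters $\theta_t$ and $1$. This is the closest earlier work. It assumes exact solves, constant relaxations, and semimonotonicity of the stacked operator $(x_i)\mapsto(F_i(x_i))$, which generalizes the elicitable monotonicity of Rockafellar (2019). Monotonicity of the average does not imply this condition: for $F_{1,2}(z)=\pm z$ it fails for all moduli. For Lipschitz clients, Theorem 1 needs neither the condition nor exact solves.

Other federated minimax methods are analyzed by Sun and Wei (2022), Sharma et al. (2022) and W. Shen et al. (2024). Hou et al. (2021) wrap a federated solver in an outer proximal loop for strongly-convex-strongly-concave clients. Our pulses make FedMM run such a loop by itself, and their logarithmic spacing is the familiar cost of inexact proximal iterations (Rockafellar, 1976; Alacaoglu et al., 2024). Theorems 3 and 4 show that no schedule avoids this cost. The weak Minty condition is due to Diakonikolas et al. (2021). Testing a last iterate on a slow rotation follows Golowich et al. (2020). We know of no earlier analysis of the decay factor.

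Our lower bounds concern FedMM. They do not apply to all federated methods: a server that gathers exact gradients at common points can reach $O(T^{-2})$ by anchoring (Yoon and Ryu, 2021).

## 6 A Domain Adaptation Example

We report no experiments, but the problem behind Theorem 4(a) is itself a domain adaptation problem. Take the scalar feature $\zeta_\omega(\mathbf x)=\omega x_1+x_2$, a linear domain critic $\psi\zeta_\omega$, and no label loss. Let the source distribution $\mathcal P$ have mean $(\beta+\sigma/2,-\beta)$, and let the target distribution $\mathcal Q$ have mean $(\beta-\sigma,-\beta)$. One source client and two target clients hold
$$f_1=-2\psi\,\mathbb E_{\mathcal P}\zeta_\omega,\qquad f_2=f_3=\psi\,\mathbb E_{\mathcal Q}\zeta_\omega,$$
so that $f=-\sigma\omega\psi$.

Run FedMM from $(1,0)$ with $\mu=\eta=\theta=1$ and $M=2$. For $0<\beta\le1/96$, Appendix A.7 shows that $\|z_T\|$ grows at exponential rate at least
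$$\frac{\sigma\operatorname{Im}K}{|1-K|^2}-O(\sigma^2),\qquad \operatorname{Im}K=-\frac{2\beta^3}{(1+\beta^2)(1+4\beta^2)},$$
where $K$ is defined in (13). Every sufficiently small $\sigma<0$ therefore causes divergence. The hard case is a *small* domain shift: the clients' gradients almost cancel, but their tracking errors do not.

## 7 Conclusions

The decay factor of FedMM is a global step size. With finitely many local steps, $M\ge2$, a constant weight can diverge and a geometric one can stall. The best nonincreasing schedule has error $\Theta(T^{-2/3})$, and pulses improve this to the optimal $\Theta(\log T/T)$ with no other change to the algorithm. These are worst-case statements about the server's last iterate. We have not optimized the dependence on $a$ or treated stochastic gradients.

## A Appendix: Convergence Analysis for Algorithm 1

### A.1 Notation

Dividing $f_i$ and $\lambda_i$ by $\mu$, and multiplying $\eta$ by $\mu$, leaves $z_t$ unchanged. We may therefore take the penalty to be $1$, the step size to be $h=\eta\mu\in(0,1]$, and the Lipschitz constant to be $\delta=L/\mu\le1/3$. Squared gradients are multiplied by $\mu^2$ at the end. We write $S=S_T$ and $Q=Q_T$.

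### A.2 Proof of Lemma 1

Let $\hat z=J(u_t)$, $e_i=g_i^t-F_i(\hat z)$ and $e_i'=g_i^{t+1}-F_i(\hat z)$. Write $\|e\|_*^2=\frac1N\sum_i\|e_i\|^2/a_i$, so that $E_t=\|e\|_*\ge\|\bar e\|$. Since $F(\hat z)=u_t-\hat z$, we have $z_t-\hat z=-\bar e$. This proves the first claim.

Put $\xi_i^m=x_i^m-\hat z$ and $\Delta_i^m=F_i(x_i^m)-F_i(\hat z)$. The local steps read
$$\xi_i^{m+1}=(1-h)\xi_i^m+h(e_i-\bar e)-h\Delta_i^m,\qquad \xi_i^0=-\bar e .$$
Let $X_i=\max\{\|\bar e\|,\|e_i-\bar e\|\}$. Since $\|\Delta_i^m\|\le\delta\|\xi_i^m\|$, induction gives $\|\xi_i^m\|\le X_i/(1-\delta)$. Hence $\|\Delta_i^m\|\le X_i/2$. Unrolling the recursion gives
$$e_i'=e_i-\bar e-\xi_i^{M_i}=(1-a_i)e_i+h\sum_{m<M_i}(1-h)^{M_i-1-m}\Delta_i^m .$$
The weights on the $\Delta_i^m$ sum to $a_i$, so convexity yields
$$\|e_i'\|^2\le(1-a_i)\|e_i\|^2+\tfrac{a_i}4\big(\|\bar e\|^2+\|e_i-\bar e\|^2\big).$$
This also holds for $M_i=\infty$, by taking limits. Divide by $a_i$ and average:
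$$\|e'\|_*^2\le\|e\|_*^2-\frac3{4N}\sum_i\|e_i\|^2\le\Big(1-\frac{3a}4\Big)E_t^2\le r^2E_t^2 .$$
The second claim follows because $v_t-Y(u_t)=\bar e'$. Each $F_i\circ J$ is $\frac{3\delta}2$-Lipschitz, so $E_{t+1}\le\|e'\|_*+\kappa\|u_{t+1}-u_t\|$. With (1), this gives the third claim. ∎

### A.3 Proof of Theorem 1

Fix $T$. Define $w_T=1$, and for $t<T$ define $w_t=\theta_t+rw_{t+1}$ and $o_t=\theta_tw_tw_{t+1}$. Then $\theta_t\le w_t\le C$ and $w_{t+1}\le2w_t$.

Reading $\theta_T$ as $1$, we have $w_{t+1}=\sum_{t<t'\le T}r^{t'-t-1}\theta_{t'}$. Cauchy–Schwarz gives $w_{t+1}^2\le C\sum_{t<t'\le T}r^{t'-t}\theta_{t'}^2$. Since $o_t=\theta_t^2w_{t+1}+r\theta_tw_{t+1}^2$, it follows that
$$\sum_{t<T}o_t\le C(1+\Omega_T). \tag{4}$$

*Step 1: a summed bound.* This step uses only the weak Minty condition, which Assumption 3 implies. Applied at $J(u)$, the condition gives $\langle Y(u),u-z^\star\rangle\ge\frac34\|Y(u)\|^2$. Hence
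$$\|u_t-\theta_tY(u_t)-z^\star\|^2\le\|u_t-z^\star\|^2-\tfrac12\theta_ty_t^2. \tag{5}$$
Let $V_t=\|u_t-z^\star\|+2w_tE_t$. Assumption 2 and $J(z^\star)=z^\star$ give $V_0\le CD$. Take square roots in (5) and apply Lemma 1:
$$V_{t+1}\le V_t-\frac{\theta_ty_t^2}{4V_t}-\theta_tE_t+2\kappa\theta_tw_{t+1}(y_t+E_t).$$
If $V_t=0$, then $y_t=0$ and the fraction is read as zero. Now use
$$2\kappa w_{t+1}y_t\le\frac{y_t^2}{8V_t}+8\kappa^2w_{t+1}^2V_t,\qquad 2\kappa w_{t+1}\le\tfrac12+Cw_{t+1}^3,\qquad w_{t+1}E_t\le V_t .$$
The result is
$$V_{t+1}\le(1+Co_t)V_t-\frac{\theta_ty_t^2}{8V_t}-\frac{\theta_tE_t}2 .$$
By (4), both $\max_{t\le T}V_t$ and $\sum_{t<T}\theta_tE_t$ are at most $CDe^{C\Omega_T}$, and $\sum_{t<T}\theta_ty_t^2\le CD^2e^{C\Omega_T}$. The same argument with horizon $t\le T$, for which $w_t=1$, gives $E_t\le CDe^{C\Omega_T}$. Therefore
$$\sum_{t<T}\theta_t(y_t^2+E_t^2)\le CD^2e^{C\Omega_T}. \tag{6}$$
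Since $\|F(z_t)\|\le y_t+E_t$, the weak Minty claim follows.

*Step 2: the last iterate.* Let $\Delta=Y(u_{t+1})-Y(u_t)$. Monotonicity of $F$ gives $\langle\Delta,u_{t+1}-u_t\rangle\ge\|\Delta\|^2$. For $\theta_t>0$, equation (1) and Lemma 1 then imply
$$y_{t+1}^2-y_t^2\le\Big(1-\frac2{\theta_t}\Big)\|\Delta\|^2+2E_t\|\Delta\|\le\theta_tE_t^2 .$$
For $\theta_t=0$ we have $y_{t+1}=y_t$. Lemma 1 also gives $E_{t+1}^2\le rE_t^2+C\theta_t^2(y_t^2+E_t^2)$. Thus $W_t=y_t^2+2w_tE_t^2$ satisfies
$$W_{t+1}\le W_t-\theta_tE_t^2+C\theta_t^2w_{t+1}(y_t^2+E_t^2)\le(1+Co_t)W_t .$$
For the term in $E_t^2$ we used $C\theta_t^2w_{t+1}\le\theta_t+C^2\theta_t^3w_{t+1}^2$ and $\theta_t^3w_{t+1}^2\le Co_tw_t$.

By (4), $W_T\le Ce^{C\Omega_T}W_t$ for all $t<T$. Multiply by $\theta_t$, sum, and use (6). This gives $y_T^2+2E_T^2\le CD^2e^{C\Omega_T}/S$, which proves (2).

*Step 3: the iterates.* Suppose $S_T\to\infty$ and $\Omega_T$ is bounded. Then $u_t$ is bounded, $y_t,E_t\to0$, and $\sum\theta_tE_t<\infty$. A cluster point $u_\infty$ has $Y(u_\infty)=0$, so it is a saddle point. Applying (5) at this point gives $\|u_{t+1}-u_\infty\|\le\|u_t-u_\infty\|+\theta_tE_t$. Hence $u_t\to u_\infty$, and $\|z_t-u_t\|\le y_t+E_t\to0$.

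Finally, $\theta\theta'(\theta+\theta')\le\theta^3+\theta'^3$ gives $\Omega_T\le C\sum_{t<T}\theta_t^3$. ∎

### A.4 Basic Properties of the Test Problems

By scaling, take $D=1$. Identify $(\omega,\psi)$ with $z=\omega+\mathbf i\psi$. For a complex symmetric matrix $A$, the function $\operatorname{Re}(\frac12z^\top Az+d^\top z)$ has operator $Az+d$. It is convex-concave if $\operatorname{Re}A\succeq0$, and bilinear (up to linear terms) if $\operatorname{Re}A=0$.

Let $\mathbf e$ be the first basis vector. We use
$$F_i(z)=sz+B_i(z-\mathbf e),\qquad z_0=\mathbf e,$$
with two families of matrices:

- **(A)** three clients on $\mathbb C$, with $(B_1,B_2,B_3)=\mathbf i\beta(2,-1,-1)$ and $\beta$ real;
- **(B)** two clients on $\mathbb C^2$, with $B_{1,2}=\begin{pmatrix}0&\pm b\\ \pm b&\gamma\end{pmatrix}$.

Put $q=1-a$, $\epsilon=a^{3/2}/32$ and $\tau=\epsilon\delta$. We always take $|\beta|,|b|,|\gamma|\le\tau$, so $\|B_i\|\le2\tau<\epsilon$. In both families $F(z)=(s+\bar B)z$ and $\bar B\mathbf e=0$. If $|s|\le\tau$ and $\operatorname{Re}s,\operatorname{Re}\gamma\ge0$, then Assumptions 1–3 hold with $z^\star=0$.

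In (B), the reflection $\operatorname{diag}(1,-1)$ exchanges the clients and fixes $z_0$. In both families, therefore, $z_t,u_t,v_t$ stay in $\mathbb C\mathbf e$, and we treat them as scalars. At $s=0$ nothing moves. Let a dot denote $\partial_s$ at $s=0$, and define
$$m_t=\dot v_t,\qquad H=\sum_{t<T}\theta_tm_t .$$

**Lemma 2 (Reduction to $H$).** *We have $|H|\le S/(4\epsilon)$. For $|s|\le\tau$,*
$$\|F(z_T)\|^2\ge\tfrac12|s|^2\exp\big(-2\operatorname{Re}(Hs)-S|s|^2/\epsilon^2\big). \tag{7}$$

*Proof.* For any complex $|s|\le\epsilon$, the clients are $2\epsilon$-Lipschitz, so Lemma 1 holds with $\kappa=3a/32$. Also $Y(u_t)=su_t/(1+s)$, so $y_t\le\frac a{16}|u_t|$.

We claim that $E_t\le\frac a{16}|u_t|$. This holds at $t=0$, because $F_i(J(\mathbf e))=\frac s{1+s}(\mathbf e-B_i\mathbf e)$ has norm at most $2\epsilon$. If it holds at $t$, then $|v_t|\le\frac a8|u_t|$, and
$$E_{t+1}\le(r+2\kappa)\tfrac a{16}|u_t|\le\tfrac a{16}\big(1-\tfrac a8\big)|u_t|\le\tfrac a{16}|u_{t+1}| .$$

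Consequently $\Lambda(s)=\sum_{t<T}\log(1-\theta_tv_t/u_t)$ is holomorphic for $|s|<\epsilon$. It satisfies $u_T=e^\Lambda$, $|\Lambda|\le S/4$, $\Lambda(0)=0$ and $\Lambda'(0)=-H$. Cauchy's estimates give the bound on $H$, and also $|\Lambda(s)+Hs|\le S|s|^2/(2\epsilon^2)$ for $|s|\le\epsilon/2$. Finally, $F(z_T)=sz_T$ and $|z_T|\ge|u_T|-y_T-E_T\ge\frac78|u_T|$. ∎

Take $s=\pm\mathbf i\min\{\tau,\epsilon/\sqrt S\}$, with the sign of $\operatorname{Im}H$. If $\delta^2S\le1$, then (7) gives $\|F(z_T)\|^2\ge c\delta^2$ on either family. This proves the first claim of Theorem 2, and all rate lower bounds in this case. Otherwise $S>9$ and
$$\|F(z_T)\|^2\ge\frac cS\exp\Big(\frac{2\epsilon|\operatorname{Im}H|}{\sqrt S}\Big). \tag{8}$$

To compute $H$, define
$$\phi(x)=h\sum_{m<M}(1-h-hx)^m=\sum_{n\ge0}P_{n+1}(-x)^n,\qquad R=1-\phi .$$
Here $P_n$ is the probability of at least $n$ successes in $M$ independent trials with success probability $h$. Indeed, $\binom mnh^{n+1}(1-h)^{m-n}$ is the probability that success number $n+1$ occurs at trial $m+1$. Since $a=P_1\ge P_2\ge\cdots$, we have $R(0)=q$ and
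$$|R(x)|\le1-a/2\qquad\text{for }|x|\le1/3. \tag{9}$$
The same bound holds for matrix arguments of norm at most $1/3$.

**Lemma 3 (First-order recursion).** *Let $\nu_j=\frac1N\sum_i\mathbf e^\top R(B_i)^j\mathbf e$ and $k_j=\frac1N\sum_i\mathbf e^\top R(B_i)^jB_i\mathbf e$. With $m_{-1}=0$,*
$$m_t=1-\nu_{t+1}+\sum_{j=1}^tk_jp_{t-j},\qquad\text{where } p_t=\theta_tm_t+m_t-m_{t-1}. \tag{10}$$

*Proof.* Summing the affine local recursion gives $g_i^{t+1}=g_i^t+\phi(sI+B_i)(F_i(z_t)-g_i^t)$. By (1), $p_t=\dot z_t-\dot z_{t+1}$. Put $d_i^t=\dot g_i^t-\mathbf e-B_i\mathbf e\,\dot z_t$. Since $F_i(z_t)-g_i^t$ vanishes at $s=0$, differentiation gives
$$\dot g_i^{t+1}=\mathbf e+B_i\mathbf e\,\dot z_t+R(B_i)d_i^t,\qquad d_i^{t+1}=R(B_i)d_i^t+B_i\mathbf e\,p_t,\qquad d_i^0=-\mathbf e .$$
Unroll the second identity, substitute it into the first, and average using $\bar B\mathbf e=0$. ∎

**Lemma 4 (Nearby pairs).** *For integers $1\le n\le T$,*
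$$\sum_{\substack{t<t'<T\\ t'-t<n}}\theta_t\theta_{t'}\ge\frac{nS^2}{4T}-\frac S2 .$$
*If $S\ge9$, then $Q\ge\frac S2\varrho^{4T/S}$.*

*Proof.* Split the rounds into at most $2T/n$ intervals of length at most $n$. An interval of total weight $x$ contributes at least $(x^2-x)/2$. Sum over the intervals and apply Cauchy–Schwarz. For the second claim, take $n=\lceil4T/S\rceil$. ∎

### A.5 Proof of Theorem 2

Use family (B). Then $H$ is holomorphic and even in $b$, say $H=H_0+H_2b^2+\cdots$.

For $n\ge2$ we have $\mathbf e^\top B_i^n\mathbf e=b^2\gamma^{n-2}+O(b^4)$, while $\mathbf e^\top B_i\mathbf e=0$. Therefore
$$k_j=b^2\,\frac{R(\gamma)^j-q^j}\gamma+O(b^4),\qquad \nu_j=q^j+b^2\nu_j'+O(b^4).$$
By (9), the $n$-th Taylor coefficient of $R^j$ has modulus at most $3^n(1-a/2)^j$. Hence $\sum_j|\nu_j'|\le C$.

At $b=0$, equation (10) gives $m_t=1-q^{t+1}$, so $H_0$ is real. The corresponding value of $p_t$ is $p_t^0=\theta_t(1-q^{t+1})+aq^t\in[a\theta_t,2]$. Put
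$$\Psi_j=\sum_{j\le t<T}\theta_tp^0_{t-j}\in[0,2S],\qquad \Psi(w)=\sum_{j\ge1}\Psi_jw^j .$$
The coefficient of $b^2$ in (10) now gives
$$|H_2-U(\gamma)|\le C,\qquad\text{where } U(\gamma)=\frac{\Psi(R(\gamma))-\Psi(q)}\gamma . \tag{11}$$

Since $M\ge2$, we can split the trials into two groups containing at least $M/2$ and $M/3$ trials. The groups contain a success with probabilities at least $a/2$ and $a/3$. Thus $P_2\ge a^2/6$, which also holds for $M=\infty$. At $\gamma_0=\tau/2$, the alternating series for $R$ gives
$$R(\gamma_0)-q\ge P_2\gamma_0(1-\gamma_0)\ge a^2\gamma_0/7=\varrho .$$
It follows that $R(\gamma_0)^j-q^j\ge\varrho^j$, and so
$$U(\gamma_0)\ge a^3Q/7. \tag{12}$$

For $\gamma=\gamma_0$, the Taylor coefficients of $H$ in $b$ are real. Hence
$$\tau^2H_2=\frac1\pi\int_0^{2\pi}\operatorname{Im}H(\tau e^{\mathbf i\varphi})\sin2\varphi\,d\varphi .$$
Some $b$ with $|b|=\tau$ therefore has $|\operatorname{Im}H|\ge\tau^2H_2/2\ge c\delta^2Q-C$. Substituting this into (8) proves (3). ∎

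### A.6 Proof of Theorem 3

*Upper bounds.* For $\theta_t=T^{-1/3}$, we have $S=T^{2/3}$ and $\Omega_T\le C$. For the pulses, $S\ge cT/\log T$ and
$$\Omega_T\le C\sum_kr^{t_{k+1}-t_k}\le C\sum_k(k+2)^{-9/4}\le C .$$
Apply Theorem 1 in both cases.

*Lower bounds.* We may assume $\delta^2S>1$, so $S>9$. A nonincreasing schedule has $Q\ge\sum_{1\le t<T}\theta_t^2$.

(a) Here $\sum_{t<T}\theta_t^2=S\frac{1+\eta_3^T}{1+\eta_3}\ge S/2$, so $Q\ge S/3$. Using $e^x\ge x^2/2$ in (3) gives $\mathrm{Err}_T\ge c\mu^2\delta^4D^2$.

(b) Here $Q\ge(S-1)^2/T\ge S^2/(2T)$. Using $e^x\ge x^{2/3}$ in (3) gives $\mathrm{Err}_T\ge c\mu^2\delta^{4/3}D^2T^{-2/3}$, and $\mu^2\delta^{4/3}\ge L^2$.

(c) Lemma 4, together with $\varrho\le\delta$ and $S\le T$, gives $\delta^2Q/\sqrt S\ge\frac12\sqrt S\,\varrho^{6T/S}$. If $\varrho^{6T/S}\ge T^{-1/4}$, then (3) and $e^x\ge x^2/2$ give $\mathrm{Err}_T\ge c\mu^2D^2T^{-1/2}$, which suffices. Otherwise,
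$$\frac1S\ge\frac{\log T}{24\,T\log(1/\varrho)} .$$
Then (3) suffices because $\mu^2/\log(1/\varrho)\ge cL^2$. ∎

For $\theta_t=(t+1)^{-\alpha}$ with $0\le\alpha<1/3$, the ratio $Q/\sqrt S$ grows at least like $T^{(1-3\alpha)/2}$, so (3) tends to infinity. Theorem 1 covers $1/3<\alpha\le1$. This completes the table in Section 1.

### A.7 Proof of Theorem 4

In this section constants may depend on $\delta$, $h$ and $M$.

**Nonincreasing schedules.** Use family (A). By (9), $|k_j|\le2\tau(1-a/2)^j$. Thus $\sum_j|k_j|\le1/6$ and $\sum_j(j|k_j|+|\nu_j|)\le C$. Since $\bar B=0$,
$$K:=\sum_{j\ge1}k_j=\frac13\sum_i\frac{B_i}{\phi(B_i)},\qquad \operatorname{Im}K=\frac{2\beta}3\big(\chi(2\beta)-\chi(\beta)\big), \tag{13}$$
where $\chi(\beta)=\operatorname{Re}\big(1/\phi(\mathbf i\beta)\big)$.

The function $\chi$ is rational, with $\chi(0)=1/a$. It vanishes at infinity because $\phi$ has degree $M-1\ge1$. If $\chi(2\beta)=\chi(\beta)$ held throughout $(0,\tau]$, repeated halving would make $\chi$ constant, which is impossible. Fix $\beta\in(0,\tau]$ with $\operatorname{Im}K\ne0$.

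Put $\hat m_t=1/(1-K\theta_t)$ and $\varepsilon_t=m_t-\hat m_t$, and extend all sequences by zero to $t<0$. Since $\hat m_t=1+K\theta_t\hat m_t$ for $t\ge0$, equation (10) becomes
$$\varepsilon_t=-\nu_{t+1}+\sum_{j\ge1}k_j(p_{t-j}-\theta_t\hat m_t),$$
$$p_t=\theta_t\hat m_t+(\hat m_t-\hat m_{t-1})+(1+\theta_t)\varepsilon_t-\varepsilon_{t-1}.$$
The schedule is monotone, so $\hat m_t$ and $\theta_t\hat m_t$ have total variation at most $C$. Hence
$$\sum_{t<T}|p_{t-j}-\theta_t\hat m_t|\le Cj+3\sum_{t<T}|\varepsilon_t| .$$
It follows that $\sum_{t<T}|\varepsilon_t|\le C+\frac12\sum_{t<T}|\varepsilon_t|$. Therefore
$$H=\sum_{t<T}\frac{\theta_t}{1-K\theta_t}+O(1),\qquad \operatorname{Im}H=\operatorname{Im}K\sum_{t<T}\frac{\theta_t^2}{|1-K\theta_t|^2}+O(1). \tag{14}$$
Thus $|\operatorname{Im}H|\ge cS^2/T-C$. Now (8) and $e^x\ge x^{2/3}$ give the $T^{-2/3}$ bound. The clients are bilinear because $s$ is imaginary.

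For a constant schedule, the exponent in (7) is
$$T\Big[-2\operatorname{Re}\frac{\theta s}{1-K\theta}-\frac{\theta|s|^2}{\epsilon^2}\Big]+O(1).$$
The bracket is positive for $s=\mathbf i\sigma$ when $\sigma$ is small and has the sign of $\operatorname{Im}K$. It stays positive after adding a small positive real part to $s$, which makes every client strongly-convex-strongly-concave. This proves (a).

**Arbitrary schedules.** Use family (B) with imaginary $b$ and $|\gamma-\gamma_0|\le\gamma_0$. For imaginary $s$, both clients are then convex-concave. We show that some such choice has
$$|\operatorname{Im}H|\ge Se^{-CT/S}-C. \tag{15}$$
Given (15), equation (8) yields the $\log T/T$ bound as in A.6(c), by separating the cases $e^{-CT/S}\ge T^{-1/4}$ and $e^{-CT/S}<T^{-1/4}$.

Inequality (15) is trivial for bounded $S$. We therefore assume $S\ge C_*$, for a large constant $C_*$ chosen below. Since $T/S\ge1$, constant factors can be absorbed into $e^{\pm CT/S}$.

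Let $\Xi$ be the maximum of $|\operatorname{Im}U|$ on the disc $|\gamma-\gamma_0|\le\gamma_0$. By (9) and the maximum principle, $|U|\le CS$ there. Take a maximizing $\gamma$ and $b=\mathbf i\beta$ with $0\le\beta\le\tau/2$. Equation (11), the bound $|H|\le S/(4\epsilon)$ and Cauchy's estimates in $b$ give
$$|\operatorname{Im}H|\ge\beta^2\Xi-C\beta^4S-C .$$
Choosing $\beta^2=c\,\Xi/S$ gives $|\operatorname{Im}H|\ge c\,\Xi^2/S-C$. It remains to prove that $\Xi\ge Se^{-CT/S}$.

The real number $U_0=U(\gamma_0)$ lies in $[Se^{-CT/S},CS]$, by (12) and Lemma 4. The Borel–Carathéodory inequality gives $|U-U_0|\le2\Xi$ on $|\gamma-\gamma_0|\le\gamma_0/2$.

Put $q_0=R(\gamma_0)\in(0,1)$. The alternating series for $R'$ shows that $R'(\gamma_0)>0$. So there is a real power series $\Gamma(x)=\sum_k\Gamma_kx^k$, convergent near zero and independent of the schedule, such that
$$\Gamma(0)=\gamma_0,\qquad R(\Gamma(x))=q_0+(1-q_0)x. \tag{16}$$
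Write $\Psi(q_0+(1-q_0)x)=\sum_kA_kx^k$. By the definition of $U$, this equals $\Psi(q)+\Gamma(x)U(\Gamma(x))$ near zero. Cauchy's estimates give a constant $C_0\ge1$ with
$$|A_k-U_0\Gamma_k|\le\Xi\,C_0^k\qquad(k\ge1).$$
Moreover, $A_k=\sum_j\Psi_j\binom jk(1-q_0)^kq_0^{j-k}$, so $0\le A_k\le2S/(1-q_0)$.

Let $n=\lceil C_*T/S\rceil$, so that $C_*\le n\le T$. Lemma 4 gives
$$\sum_{k\le n}A_k\ge\sum_{j\le n}\Psi_j\ge a\Big(\frac{C_*}4-\frac12\Big)S. \tag{17}$$
Suppose that $\Xi\,C_0^n\le U_0/n$. Then $|A_k-U_0\Gamma_k|\le U_0/n$ for $1\le k\le n$. We obtain a contradiction for large $C_*$ in each of three cases. The constants in these cases do not depend on $C_*$.

1. *Some $\Gamma_k$ is negative.* Once $n\ge k$, the inequality $A_k\ge0$ forces $|\Gamma_k|\le1/n$. This fails for large $C_*$.

2. *All $\Gamma_k\ge0$, and the radius of convergence is at least $1$.* Since $R$ is a nonconstant polynomial, (16) keeps $\Gamma$ bounded on $[0,1)$. Hence $\sum_k\Gamma_k<\infty$, and $\sum_{k\le n}A_k\le CS$. This contradicts (17).

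3. *The radius of convergence is less than $1$.* Fix $x_1<x_2<1$, both larger than the radius, and let $\Gamma^{[n]}=\sum_{k\le n}\Gamma_kx^k$. For $k\le n$ we have $|\Gamma_k|\le CS/U_0+1\le e^{CT/S}$. The polynomial $R(\Gamma^{[n]}(x))-q_0-(1-q_0)x$ is therefore bounded by $e^{CT/S}$ on $|x|=x_2$. By (16) it vanishes to order more than $n$ at zero. The Schwarz lemma bounds it by $e^{CT/S}(x_1/x_2)^n\le1$ on $|x|\le x_1$, for large $C_*$. Hence $|\Gamma^{[n]}|\le C$ there, and $|\Gamma_k|x_1^k\le C$ for all $k\le n$. This fails for large $C_*$, because $|\Gamma_k|x_1^k$ is unbounded.

Thus $\Xi>U_0/(nC_0^n)\ge Se^{-CT/S}$. This proves (15) and completes (b). ∎
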